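# Where is the negative weight? A direct proof that non-negative networks are not universal approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Why must a network that approximates XOR have a negative weight? Where in the network is it? Wang et al. answered the first question by showing that non-negative networks preserve a partial order. We answer the second, and obtain their theorem from that answer. Switch the input from $(1,0)$ to $(1,1)$: the first unit whose activity falls receives a negative weight. The proof is one paragraph long and uses no lemma. It holds for every depth, width, bias and non-decreasing activation, and it gives the optimal error bound $1/2$.

## 1 Introduction

Can enough excitatory connections make up for the absence of inhibitory ones? Wang, Powell, Geisa, Bridgeford, Priebe and Vogelstein [1, Theorem 3.3] proved that they cannot. Deep neural networks with non-negative weights and non-decreasing activations (DNN⁺s) fail to be universal approximators, and XOR witnesses the failure.

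The existing argument first describes all the functions that such networks compute, and then checks that XOR does not fit the description. We start instead from a network that does approximate XOR, and point to a negative weight in it. This takes one change of stimulus and a sign check on one connection (Section 3). We then give short derivations of the geometric consequences discussed in [1] (Section 4) and treat convolutional networks (Section 5). The theorem is that of [1]. Our contribution is the shorter proof.

## 2 Related works

### 2.1 Monotone networks

Non-negative weights have long been used to make networks monotone [2, 3, 4]. The standard justification orders vectors coordinatewise and verifies three facts: non-negative affine maps preserve the order, activation layers preserve it, and compositions of order-preserving maps preserve it. Wang et al. follow this route and then reach a contradiction from approximation inequalities at three inputs. Recent short proofs of monotonicity also go layer by layer [5, Theorem 5; 6, Lemma 8]. Mikulincer and Reichman [7, Lemma 1] give a brief convexity proof that non-negative ReLU networks are not universal, but it does not cover sigmoid or threshold activations.

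### 2.2 Circuits and cooperative systems

It is classical that two inputs suffice to show that XOR is not monotone. Lipka-Bartosik et al. [8, Section II D] use such a pair for cooperative physical networks. The shortest earlier route we know to the full theorem combines this pair with the three facts above, and we regard that route as folklore.

Looking at the first place where an inequality fails is also an old idea. We borrow it from comparison arguments for cooperative differential equations, where one looks at a first time rather than a first unit (see [9] for that theory). Falling outputs are tied to negation gates by Markov's theorem [10], and non-monotone responses are tied to signed network motifs by Yu and Sontag [11]. None of these results is used in our proofs.

## 3 Approximating XOR requires a negative weight

### 3.1 Networks

**Definition 3.1 (DNN).** A DNN is a finite list of units $1,\dots,N$, whose activities $h_1,\dots,h_N$ are functions of $\mathbf x\in\mathbb R^m$. The first $m$ units are the inputs, $h_i=x_i$. Each later unit $v$ computes

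$$h_v=\phi_v\Big(b_v+\sum_{u<v}w_{vu}h_u\Big),$$

where $b_v,w_{vu}\in\mathbb R$ and $\phi_v:\mathbb R\to\mathbb R$ is non-decreasing. The output $F(\mathbf x)\in\mathbb R^n$ consists of the activities of $n$ designated units.

**Definition 3.2 (DNN⁺).** A DNN⁺ is a DNN in which every $w_{vu}\ge 0$. Biases may have either sign.

**Remark 1 (Layered networks).** The fully connected networks of [1] are a special case: list the units layer by layer and give absent connections weight $0$.

**Definition 3.3 (XOR, as in [1]).** On $K=[0,1]^2$, let $f(x_1,x_2)=x_1+x_2-2x_1x_2$. This function is continuous, with $f(1,0)=1$ and $f(1,1)=0$.

### 3.2 The first unit to fall is inhibited

**Theorem 3.1 (Non-universality [1]).** *For every DNN⁺ $F:\mathbb R^2\to\mathbb R$, some $\mathbf x\in K$ satisfies $|f(\mathbf x)-F(\mathbf x)|\ge\frac12$. In particular, DNN⁺s cannot approximate every continuous function on a compact set.*

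*Proof.* Let $F$ be any DNN with $|f-F|<\frac12$ on $K$. We find a negative weight in it. Say that a quantity *falls* if it is strictly smaller at $(1,1)$ than at $(1,0)$. Neither input falls, but the output does, because $F(1,0)>\frac12>F(1,1)$. Let $v$ be the first unit that falls. Since $\phi_v$ is non-decreasing, the sum $\sum_{u<v}w_{vu}h_u$ falls, and hence so does some term $w_{vu}h_u$. But $h_u$ does not fall, because $u<v$. Therefore $w_{vu}<0$. ∎

This proves both Theorem 3.3 of [1] and its XOR corollary, with $\epsilon=\frac12$. Nothing below is needed for the proof.

**Remark 2 (Sharpness).** The constant cannot be increased. On $K$ we have $0\le f\le1$, so the constant network $\operatorname{sigmoid}(0)=\frac12$ has error at most $\frac12$. A single test input would not suffice either, since a leaky ReLU unit with zero weights and a suitable bias outputs any prescribed value.

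**Remark 3 (Other targets).** The discontinuous XOR of [1] takes the same values at $(1,0)$ and $(1,1)$, so the same proof covers it. More generally, locating the weight used only that the output falls while no input does. For a DNN with scalar output and any two stimuli $\mathbf x,\mathbf y$, the same sentences therefore show:

$$x_i\le y_i\ \text{for all } i,\ \text{ and }\ F(\mathbf y)<F(\mathbf x)\quad\Longrightarrow\quad\text{some weight is negative.}\tag{1}$$

This is the order-preservation theorem of [1] in contrapositive form.

### 3.3 Implication in neuroscience

The proof identifies a particular synapse. The product $w_{vu}h_u$ changes and $h_u$ does not fall, so $h_u$ strictly rises. Thus, in a feedforward rate model that solves XOR, adding the second feature excites some cell $u$ that directly inhibits the first cell to lose activity. Here "first" refers to any feedforward ordering of the circuit.

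## 4 Geometry of the classes

Wang et al. describe three obstacles for DNN⁺ classifiers: wrongly oriented boundaries, enclosed regions and disconnected classes. Each can be obtained from (1) by moving along a straight segment. The proofs are in the appendix.

### 4.1 Setup

**Definition 4.1 (Upper and lower class).** Let a compact set $K\subset\mathbb R^m$ be divided into two classes. A network $F:\mathbb R^m\to\mathbb R$ *solves* this problem if, for some threshold $t$, one class equals $\{\mathbf x\in K:F(\mathbf x)>t\}$ or $\{\mathbf x\in K:F(\mathbf x)\ge t\}$. Call that class $U$, whichever label it carries, and call the other class $D$.

For the rest of this section, assume that a DNN⁺ solves the problem. By (1), raising coordinates never leads from $U$ to $D$.

### 4.2 Three consequences

**Corollary 4.1 (Boundary orientation).** *Suppose that, within a ball in $K$ centered at $\mathbf d$, the two open sides of a hyperplane $\mathbf a\cdot(\mathbf x-\mathbf d)=0$ lie in different classes. Then $a_ia_j\ge0$ for all $i,j$.*

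**Corollary 4.2 (No enclosed region).** *Every point of $K$ is joined to the boundary of $K$ by a segment within its own class. Hence no path component of a class lies in the interior of $K$.*

**Corollary 4.3 (Connected classes).** *If $K=\prod_i[p_i,q_i]$ is a box, then each non-empty class is path-connected.*

**Remark 4 (The domain matters).** The corresponding corollary in [1] assumes only that $K$ is compact, but some further hypothesis is needed. On the triangle $K=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$, consider the DNN⁺

$$F(\mathbf x)=\operatorname{ReLU}\big(\operatorname{ReLU}(x_1-\tfrac12)+\operatorname{ReLU}(x_2-\tfrac12)\big).$$

The class $\{F>0\}$ is the union of $K\cap\{x_1>\frac12\}$ and $K\cap\{x_2>\frac12\}$. These sets are disjoint, non-empty and open in $K$, so the class is disconnected.

## 5 Extension to convolutional networks

The proof of Theorem 3.1 never mentions layers, so other architectures need not be converted into multilayer perceptrons.

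### 5.1 Convolutions and skip connections

Both are instances of Definition 3.1. A convolutional unit takes a weighted sum of earlier units, with filter entries as the weights. A skip connection is a unit with the identity activation, zero bias and two incoming weights equal to $1$.

### 5.2 Max pooling

Allow also units $h_v=\max_{u\in S}h_u$, where $S$ is a non-empty set of earlier units. Such a unit is never the first to fall. Indeed, if $h_v(\mathbf y)<h_v(\mathbf x)$ and $u\in S$ attains the maximum at $\mathbf x$, then

$$h_u(\mathbf y)\le h_v(\mathbf y)<h_v(\mathbf x)=h_u(\mathbf x).$$

The first unit to fall is therefore an ordinary unit, and all the results above hold with the same proofs.

## 6 Conclusion and Discussion

A network that approximates XOR with error below $\frac12$ has a unit whose activity falls when an input is switched on. The first such unit receives a negative weight.

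How much simpler is this argument? Compared with [1], it removes the partial order on vectors, the lemma on affine maps, the theorem on compositions, the third test input and the conversions between architectures. Compared with the folklore route of Section 2.2, it replaces three closure statements about maps between ordered spaces with one sign check at one unit, and it also locates the inhibition.

This second saving is modest, because the folklore route is already short. Both arguments rest on the same elementary facts about inequalities, and choosing a first unit is a form of induction. We claim a more economical proof, not a new mechanism.

## References

1. Q. Wang, M. A. Powell, A. Geisa, E. Bridgeford, C. E. Priebe and J. T. Vogelstein. Why do networks have inhibitory/negative connections? *ICCV*, 2023. arXiv:2208.03211.
2. N. P. Archer and S. Wang. Application of the back propagation neural network algorithm with monotonicity constraints for two-group classification problems. *Decision Sciences*, 24(1):60–75, 1993.
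3. J. Sill. Monotonic networks. *Advances in Neural Information Processing Systems* 10, 1997.
4. H. Daniels and M. Velikova. Monotone and partially monotone neural networks. *IEEE Transactions on Neural Networks*, 21(6):906–917, 2010.
5. J. P. Zimmermann and G. Loho. Hidden monotonicity: Explaining deep neural networks via their DC decomposition. arXiv:2601.07700, 2026.
6. Y. L. Tan. Learned monotone recurrent features in governed credit scoring: The price of the frame and the necessity of macro conditioning. arXiv:2610.08869, 2026.
7. D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. *NeurIPS*, 2022. arXiv:2207.05275.
8. P. Lipka-Bartosik, G. Blasi, J. Lalueza Puértolas, G. Haack, M. Perarnau-Llobet and N. Brunner. Thermodynamic networks: Harnessing non-equilibrium steady states for computation. arXiv:2605.15985, 2026.
9. H. L. Smith. *Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems*. American Mathematical Society, 1995.
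10. A. A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM*, 5(4):331–334, 1958.
11. P. Y. Yu and E. D. Sontag. A necessary condition for non-monotonic dose response, with an application to a kinetic proofreading model. arXiv:2403.13862, 2024.

## A Appendix – Proofs

Write $\mathbf e_j$ for the $j$th coordinate vector.

*Proof of Corollary 4.1.* Replacing $\mathbf a$ by $-\mathbf a$ if necessary, assume that the positive side lies in $U$. If some $a_j<0$, then for small $\delta>0$ we have $\mathbf d-\delta\mathbf e_j\in U$ and $\mathbf d+\delta\mathbf e_j\in D$, contrary to (1). So every $a_j\ge0$. ∎

*Proof of Corollary 4.2.* For $\mathbf x\in U$, take the largest $s\ge0$ such that the segment from $\mathbf x$ to $\mathbf x+s\mathbf e_1$ lies in $K$. It exists because $K$ is compact. By maximality, the segment ends on the boundary of $K$, and by (1) it stays in $U$. For $\mathbf x\in D$, use $-\mathbf e_1$ instead. ∎

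*Proof of Corollary 4.3.* No coordinate decreases along the segment from $\mathbf x\in U$ to the corner $\mathbf q$, so by (1) this segment stays in $U$. Any two points of $U$ are thus joined through $\mathbf q$. In the same way, any two points of $D$ are joined through the corner $\mathbf p$. ∎
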